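\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\NP}{\ensuremath{\textrm{NP}}}
\newcommand{\PSPACE}{\ensuremath{\textrm{PSPACE}}}
\newcommand{\prv}{\ensuremath{\mathbf{prv}}}

\title{Binary planning on two-way trees of degree three is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Plan existence for binary variables and unary operators is \NP-complete
when the causal graph is a polytree, and polynomial when the polytree has
bounded degree. We show that if the edges of the tree may carry
dependencies in both directions, the problem is \PSPACE-complete already
for maximum degree three. For maximum degree two it is in \NP, so the
degree bound is optimal unless $\NP=\PSPACE$.
\end{abstract}

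\section{Introduction}

Deciding whether a planning domain has a valid plan is \PSPACE-complete,
even if the variables are binary and each operator changes only one of them
\cite{Bylander}. All domains in this paper are of this kind. Requiring the
causal graph to have no directed cycles does not lower the complexity
\cite{JJL}.

Requiring it to be a polytree, that is, an oriented tree, does. Brafman and
Domshlak \cite{BD} proved that solvable polytree domains have plans of
polynomial length, and gave a polynomial-time algorithm for bounded
indegree. Gim\'enez \cite{Gimenez} (see also \cite{GJ08}) showed that the
problem is \NP-complete without that bound. Gim\'enez and Jonsson
\cite{GJ12} later showed that a bound on the number of prevail conditions
is enough for tractability.

These results use two properties at once: the variables are connected in a
tree, and along each edge only one variable consults the other. We ask how
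much is due to the tree alone. Call the causal graph a \emph{two-way tree}
if it is obtained from a tree by replacing each edge with one arc or with
two opposite arcs. An edge is still a poor channel. It carries one bit each
way, a variable shows the same bit to all its neighbours, and it can change
twice without their noticing. As far as we know, the complexity of this
class has not been determined.

We prove that plan existence on two-way trees is \PSPACE-complete even if
every variable has at most three neighbours (Theorem~\ref{thm:main}). Such
domains have bounded indegree and boundedly many prevail conditions, and
either property would make a polytree tractable. We also prove that with at
most two neighbours the problem is in \NP\ (Theorem~\ref{thm:path}).

The closest hardness results that we know concern other models.
Reachability is \PSPACE-complete for cooperating systems arranged in a line
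or a star \cite{MS}, where the components are general automata that
synchronize on actions. It is also hard for synchronous Boolean dynamical
systems of constant tree-width \cite{EGHK}, which have a global clock. Our
variables have no internal memory and no synchronization, and most of the
work goes into building the latter.

\section{Definitions}\label{sec:def}

A \emph{planning domain} consists of a set of variables with values in
$\{0,1\}$, a set of operators, a total initial state $I$ and a possibly
partial goal state $G$. An \emph{operator} $\langle\prv,v\leftarrow
b\rangle$ can be applied when $v=1-b$ and the partial state $\prv$, which
does not mention $v$, holds. It sets $v$ to $b$. We call this a \emph{flip}
of $v$: a \emph{rise} if $b=1$ and a \emph{fall} if $b=0$. A \emph{plan} is
a sequence of operators applicable in turn from $I$, and it is \emph{valid}
if $G$ holds at the end. We write $\lambda(v)$ for the number of flips of
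$v$ in a plan.

The \emph{causal graph} has an arc from $u$ to $v$ when $u$ occurs in the
prevail condition $\prv$ of an operator that changes $v$. Two variables are
\emph{neighbours} if an arc joins them in at least one direction. The
causal graph is a \emph{two-way tree} if the neighbour relation is a tree,
and the \emph{degree} of a variable is its number of neighbours.

In our constructions all variables start at $0$. We describe operators by
rules, each restricting the flips of a variable in terms of the values of
its neighbours. A flip is permitted unless a rule forbids it, and there is
one operator for each permitted flip and assignment to all the neighbours.
With degree at most three, this gives at most $16$ operators per variable.
A \emph{constant} is a variable without operators.

Plans on a tree can be assembled from pieces. Suppose that two subtrees
share only the variable $v$, and that we have a sequence of flips on each,
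with equally many flips of $v$. We can \emph{merge} the sequences by
identifying their $j$-th flips of $v$, for every $j$, and preserving the
order within each sequence. Every flip then sees the same values in each
subtree containing its variable as it did before. Thus, to build a plan, it
is enough to give sequences for the pieces and to check that the $j$-th
flips of each shared variable jointly obey its rules.

\section{Main result}\label{sec:main}

The reduction has three layers. First we build small gadgets that bound the
number of flips of a variable, from above or from below, by a number given
in binary. Next we play the two kinds of bound against each other to make
distant variables spell the same exponentially long word. Finally we
express a polynomial-space computation by simple constraints on such words.
Forcing behaviour by counting flips is the idea of \cite{Gimenez}. Using a
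count with no slack to enforce exponentially many local conditions is
familiar from lower bounds for Petri nets \cite{CLLLM}.

All gadgets below are two-way trees of maximum degree at most three, and
can be built in time polynomial in their size.

\begin{lemma}\label{lemma:supply}
For every $N\geq0$ there is a gadget $S(N)$ without goals, on
$O(\log(N+2))$ variables, with an \emph{output} variable $s$ of degree at
most two, such that the maximum of $\lambda(s)$ over all plans is $N$.
\end{lemma}

\begin{proof}
The gadget $S(0)$ is a constant. Let $p$ be the output of $S(N)$.

To obtain $S(N+1)$, add a neighbour $s$ of $p$ that may rise only if $p=0$
and fall only if $p=1$. It can flip once before the first flip of $p$ and
once after each flip of $p$, and no more.

To obtain $S(2N+2)$, add a path $p,s,q$. The variable $s$ may rise only if
$p=q$ and fall only if $p\neq q$, and $q$ may flip only if $s=1$. Between a
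fall of $s$ and its next rise $q$ is frozen, so $p$ has to flip. Hence $s$
rises at most $N+1$ times. The bound $2N+2$ is attained by performing the
flips $s,q,s$ at the start and after each flip of $p$.

Every $N$ is reached by $O(\log(N+2))$ steps of these two kinds.
\end{proof}

We call $S(N)$ a \emph{supply}. Each use of a supply refers to a fresh
copy, whose output gets one more neighbour and ignores it. We say that $v$
\emph{follows} $u$ if $v$ may rise only when $u=1$ and fall only when
$u=0$. This implies $\lambda(v)\leq\lambda(u)$. A variable is \emph{limited
to $N$} if it follows the output of $S(N)$.

For lower bounds we need another device. A \emph{linkage} is a subtree,
with at least one edge, whose variables are given initial integer
\emph{heights} $h$ that differ by one across each edge. Its leaves are its
\emph{ends}. A variable may flip only if all its neighbours in the linkage
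have the same height, which is no restriction for an end. If they are
higher than it, the flip goes \emph{up} and adds $2$ to its height.
Otherwise the flip goes \emph{down} and subtracts $2$. Both rises and falls
can go in either direction. (This is a reversible form of the Muller
pipeline of asynchronous circuit design. Similar heights are used for graph
recolouring in \cite{CHJ}.)

Adjacent heights always differ by one, so
\begin{equation}\label{eq:dist}
|h(u)-h(v)|\leq\mathrm{dist}(u,v)
\end{equation}
for all $u,v$ in the linkage. If $u$ and $v$ are adjacent, a flip of either
one negates $h(u)-h(v)$, so this difference is determined by the values of
$u$ and $v$. Hence the linkage rule, and any rule about the direction of a
flip, can be written with prevail conditions.

Suppose that a linkage is rooted at an end $d$ and that all other ends have
depth $\ell$. \emph{Level $i$} is the set of variables of depth $i$. The
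linkage is \emph{taut upward} if each level $i$ has height $h(d)-i$, and
\emph{taut downward} if each level $i$ has height $h(d)+i$. We use the
following two manoeuvres and their mirror images.

\begin{itemize}
\item A \emph{pull} starts taut upward and flips levels
$\ell,\ell-1,\ldots,0$ in this order. Every variable goes up once, and the
linkage is taut upward again.
\item A \emph{turn} starts taut downward and, for $j=\ell-1,\ldots,0$,
flips levels $0,1,\ldots,j$. When a variable is due, its parent has flipped
once more than it has and its children equally often, so it can go up.
Level $i$ flips $\ell-i$ times, and the linkage ends taut upward. The ends
other than $d$ do not move.
\end{itemize}

We say that $d$ is \emph{steered} by a neighbour $y$ outside the linkage if
it may go up only when $y=0$ and down only when $y=1$. The flips of $y$ cut
a plan into \emph{phases} $0,1,2,\ldots$, and $d$ goes up only in even
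phases and down only in odd ones.

\begin{lemma}\label{lemma:demand}
For every $N\geq0$ there is a gadget $D(N)$ with goals, on $O(\log^2(N+2))$
variables, that is attached by at most one edge to a given variable $v$ and
adds no rule for $v$. Every valid plan has $\lambda(v)\geq N$. Conversely,
some sequence of flips of $v$ and $D(N)$ with $\lambda(v)=N$ obeys the
rules of the gadget and meets its goals.
\end{lemma}

\begin{proof}
The gadget $D(0)$ is empty. To obtain $D(N+1)$ we add a link of the chain
in \cite{Gimenez}: a variable $x$ that follows $v$, has $D(N)$ attached to
it, and has goal value $(N+1)\bmod2$. Then $\lambda(x)\geq N$, and parity
gives $\lambda(v)\geq\lambda(x)\geq N+1$. Conversely, let $x$ flip after
each of $N+1$ flips of $v$.

\begin{figure}[htbp]
\[
\begin{array}{ccccc}
 & & S(2m-2) & & \\
 & & | & & \\
D(6m)\;-\;x & - & d & & \\
 & & | & & \\
\hfill v & - & z & - & c_2\;-\;c_3\;-\;c_4\;-\;c_5
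\end{array}
\]
\caption{The gadget $D(8m-4)$, attached to $v$.}
\label{fig:demand}
\end{figure}

We now obtain $D(8m-4)$ from $D(6m)$, for $m\geq1$; see
Figure~\ref{fig:demand}. The path $d,z,c_2,\ldots,c_5$ is a linkage with
initial heights $0,1,\ldots,5$, and $c_5$ is a constant. The variable $z$
follows $v$, and $d$ is steered by the output of $S(2m-2)$. The variable
$x$ may rise only if $d=0$ and fall only if $d=1$, and $D(6m)$ is attached
to it. Every flip of $d$ other than an upward rise requires $x=0$.

In a valid plan $x$ falls at least $3m$ times. Between each of these falls
and the preceding rise of $x$, the variable $d$ flips while $x=1$. So $d$
makes at least $3m$ upward rises. By (\ref{eq:dist}) we have $0\leq
h(d)\leq10$, and $d=0$ exactly when $4$ divides $h(d)$. An upward rise
therefore starts at height $0$, $4$ or $8$, and each even phase contains at
most three. There are at most $m$ even phases. Hence there are exactly $m$,
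and in each of them $d$ travels from height $0$ to height $10$. At these
extremes $h(z)$ is $1$ and $9$, respectively. It follows that
$\lambda(v)\geq\lambda(z)\geq4(2m-1)$.

Conversely, perform $2m-1$ turns, alternately up and down, and flip the
steering variable between them. Flip $v$ just before each flip of $z$, and
flip $x$ just before and just after each upward rise of $d$. Then
$\lambda(v)=8m-4$ and $\lambda(x)=6m$, and we merge with the sequences for
$D(6m)$ and the supply.

For $N<24$ we use only the first construction. For $N\geq24$ we take
$m=\lfloor(N+4)/8\rfloor$, and use the second construction followed by at
most seven steps of the first. Since $6m\leq7N/8$, the recursion has
$O(\log N)$ stages, each with $O(\log N)$ variables.
\end{proof}

A \emph{bus of length $L$} is a linkage of maximum degree at most three,
rooted at an end $d$ and initially taut downward, whose other ends, the
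\emph{taps}, all have the same depth $\ell$. Any positive number $k$ of
taps can be had with $\ell=1+\lceil\log_2k\rceil$. The root is steered by
the output of $S(L)$ and has $D(L+\ell(L+1))$ attached to it. Every tap is
limited to $L$. So far a tap has degree two, and we may give it one more
neighbour and further rules.

\begin{lemma}\label{lemma:bus}
In a valid plan every tap of a bus flips exactly $L$ times, and all its
taps have the same sequence of directions. For the bus alone, every
sequence of $L$ directions occurs in some valid plan.
\end{lemma}

\begin{proof}
Fix a tap $t$. For $0\leq i\leq L$, let $n_i$ be the number of flips of $d$
in phase $i$, and let $m_i$ be the number of flips of $t$ in phase $i$ that
have the direction of that phase. Both are $0$ if the phase does not occur.
During phase $i$ the height of $d$ moves by $2n_i$. By (\ref{eq:dist}), the
height of $t$ moves by at least $2n_i-2\ell$ in the same direction, so
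$m_i\geq n_i-\ell$. Therefore
\[
L\;\geq\;\lambda(t)\;\geq\;\sum_{i=0}^{L}m_i\;\geq\;
\lambda(d)-\ell(L+1)\;\geq\;L .
\]
Equality holds throughout. Thus $m_i=n_i-\ell$ for all $i$, and $t$ makes
no other flips. Its sequence of directions is determined by
$n_0,\ldots,n_L$, which do not depend on $t$.

Conversely, write the desired sequence as $m_0$ ups, $m_1$ downs, and so on
up to $m_L$, where some $m_i$ may be $0$. In phase $i$ perform one turn and
then $m_i$ pulls. The steering variable and each tap flip $L$ times, and
$d$ flips $L+\ell(L+1)$ times, so we can merge with the sequences for the
attached gadgets.
\end{proof}

We now describe what buses can express. The \emph{balance} of a binary word
is its number of ones minus its number of zeros. A \emph{word system}
consists of a length $N$, given in binary, and a tree whose nodes are
unknown words in $\{0,1\}^N$. Each edge carries a relation on two bits,
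which the $j$-th letters of its two words must satisfy for every $j$. A
node may also carry constraints of three types:

\begin{enumerate}
\item[(a)] the word has at least $K$ ones;
\item[(b)] the word has at most $K$ maximal runs of ones;
\item[(c)] every prefix has balance in the interval $[-b,a-b]$.
\end{enumerate}

Here $K\leq N$ is given in binary, while $a\geq1$ and $0\leq b\leq a$ are
given in unary.

\begin{prop}\label{prop:words}
Solvability of word systems reduces in polynomial time to plan existence on
two-way trees of maximum degree three.
\end{prop}

\begin{proof}
Give each node a bus of length $2N$, with one tap for each incident edge,
one for each constraint, and one extra tap. By Lemma~\ref{lemma:bus}, a
valid plan assigns a word to the node: its $j$-th letter is $1$ if the
$j$-th rise of the taps goes up, and $0$ otherwise.

The extra tap $t$ gets a new neighbour $q$, its \emph{latch}, which may
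flip only if $t=0$. The tap may go up only if $q=1$ and down only if $q=0$.
This permits exactly those sequences of directions in which every fall has
the direction of the preceding rise.

For an edge, we identify the two corresponding taps and keep only one of
their two supplies. The resulting variable has degree three, and a separate
height in each of the two buses. It may rise only if its two directions
satisfy the relation of the edge.

For a constraint with tap $t$ we proceed as follows.

\begin{enumerate}
\item[(a)] Attach the output $s$ of $S(2(N-K))$ to $t$. A downward rise of
$t$ requires $s=1$, and every fall requires $s=0$. Two flips of $s$ for
each zero of the word are necessary and sufficient.

\item[(b)] Attach the output $s$ of $S(2K)$ to $t$. An upward rise of $t$
requires $s=1$, and a downward rise requires $s=0$. For a word with $R$
runs of ones, the least possible number of flips of $s$ is $2R-1$ or $2R$.
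This is at most $2K$ exactly when $R\leq K$.

\item[(c)] Make $t$ an end of a second linkage, a path of $2a$ edges whose
other end is a constant $c$. Choose its initial heights so that $h(c)=0$
and $h(t)=4b-2a$. Every flip of $t$ must have the same direction in both
linkages. After a prefix of balance $\beta$, the height of $t$ in the path
is $4(b+\beta)-2a$. The constraint thus says that $|h(t)|\leq2a$, and
(\ref{eq:dist}) enforces this.

Conversely, the path can accommodate any motion of $t$ within that range.
If $h(t)<2a$, the heights do not decrease all the way from $t$ to $c$. Take
the first variable on the way whose successor is higher. Flip it, and then
flip its predecessors one by one back to $t$. All these flips are permitted
by the linkage and go up. Going down is symmetric.
\end{enumerate}

The resulting domain has polynomial size, and its causal graph is a two-way
tree of maximum degree three. We have seen that a valid plan yields a
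solution. Given a solution, use Lemma~\ref{lemma:bus} to run each bus on
its word with every letter doubled. Then merge these sequences with each
other, and with those for the latches, supplies and paths, at the taps.
\end{proof}

\begin{prop}\label{prop:hard}
Solvability of word systems is \PSPACE-hard.
\end{prop}

\begin{proof}
We start from a form of Orlin's periodic satisfiability problem
\cite{Orlin}. Given a CNF formula $F(X,X')$ and a number $T=6M$ in binary,
decide whether
\[
\Phi=F(X_1,X_2)\wedge F(X_2,X_3)\wedge\cdots\wedge F(X_T,X_{T+1})
\]
is satisfiable, where the $X_t$ are disjoint copies of $X$. To see that
this is \PSPACE-hard, take a deterministic polynomial-space machine that
halts on the given input in fewer than $M=2^m$ steps, with $m$ polynomial
and with halting configurations repeating forever. Let $X$ encode a
configuration, an $m$-bit clock, and the auxiliary variables needed for
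CNF. The formula $F$ says that the clock advances modulo $M$; that at clock
$0$ the configuration is the initial one; that at clock $M-1$ it is
accepting; and that, unless the clock is $M-1$, the next configuration is
its successor. Then $\Phi$ is satisfiable if and only if the machine
accepts.

Let $F$ have $k$ clauses and $r$ occurrences of literals. Number the
occurrences in $\Phi$ from $1$ to $rT$, copy by copy. Two of them
\emph{conflict} if they lie in the same clause or are complementary. As in
Karp's reduction \cite{Karp}, $\Phi$ is satisfiable if and only if we can
choose at least $kT$ occurrences with no conflict. If $g$ and $g+\delta$
conflict, with $\delta\geq1$, then $\delta\leq2r-1$. Whether they conflict
depends only on $\delta$ and on $g\bmod r$.

Set $a=12r$ and $N=2aM=4rT$. We first show how to \emph{pin} a node, that
is, to prescribe its letter at all positions in one residue class modulo
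$2a$. For $0\leq b\leq a$, consider a node $\sigma_b$ with at least $aM$
ones, at most $M$ runs of ones, and prefix balances in $[-b,a-b]$. No run
is longer than $a$. So there are exactly $M$ runs of ones, each taking the
balance from $-b$ to $a-b$, and the unique solution is
\[
\sigma_b=(0^b\,1^a\,0^{a-b})^M .
\]
For $b<a$, the words $\sigma_b,\sigma_{b+1}$ show the letters $1,0$ exactly
at the positions congruent to $b+1$. They show $0,1$ exactly at those
congruent to $a+b+1$. Every residue class arises in one of these ways. Join
a node $e$ to fresh copies of $\sigma_b$ and $\sigma_{b+1}$, allow it a one
only where they show the appropriate letters, and require at least $M$
ones. Then $e$ is the indicator of the class. An edge from $e$ to any node
can now pin that node without restricting its other letters.

Divide the positions into $rT$ \emph{blocks} of four. The root $w$ of our
system is pinned to $0$ everywhere except at the second position of each
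block, and it must have at least $kT$ ones. A one in block $g$ means that
occurrence $g$ is chosen.

For every residue $g$ modulo $6r$ and every $\delta$ such that occurrences
congruent to $g$ conflict with those $\delta$ places later, we add a node
$u$ adjacent to $w$. Its \emph{windows} are the intervals of blocks
$[g+6rj,\,g+6rj+\delta]$ for $j\in\mathbb{Z}$. They are disjoint and repeat
every $2a$ positions. We impose three requirements:

\begin{enumerate}
\item[(1)] $u$ has a one wherever $w$ does;
\item[(2)] $u$ is pinned to $1$ throughout every window, except at the
second positions of its first and last blocks;
\item[(3)] all prefix balances of $u$ lie in $[0,4\delta+2]$.
\end{enumerate}

The system is a tree of polynomial size. If $w$ chose two conflicting
occurrences, the corresponding node $u$ would contain $4\delta+4$
consecutive ones, contradicting (3). So a solution shows that $\Phi$ is
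satisfiable.

Conversely, let $w$ encode a choice of $kT$ occurrences with no conflict.
We construct each $u$ from left to right. In a window that lies entirely
within the word, $w$ has a zero at one of the two unpinned positions at
least. Write a zero at one such position and ones everywhere else in the
window. Starting from balance $0$, this respects (3) and ends at balance
$4\delta+2$. In a window cut short by either end of the word, write only
ones. Starting from balance $0$, this ends at an even balance of at most
$4\delta$. Outside the windows, write the block $0100$ if the balance is
positive and $1100$ if it is zero. These blocks respect (1) and (3), and
change the balance by $-2$ and $0$. Consecutive windows are separated by
$6r-\delta-1\geq2\delta+1$ blocks, so every window is indeed entered at
balance $0$.
\end{proof}

\begin{thm}\label{thm:main}
Plan existence is \PSPACE-complete for domains with binary variables and
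unary operators whose causal graph is a two-way tree of maximum degree
three.
\end{thm}

\begin{proof}
Hardness follows from Propositions~\ref{prop:words} and~\ref{prop:hard}.
Membership holds for propositional planning in general \cite{Bylander}.
\end{proof}

\section{Degree two}\label{sec:path}

A tree of maximum degree at most two is a path $v_1,\ldots,v_n$. We show
that its plans can be compressed into short sequences of macros. In this
section the initial state is arbitrary.

Add constants $v_0=v_{n+1}=0$. For $0\leq z\leq n$, \emph{position} $z$
holds the pair of values $v_zv_{z+1}$, and it has a \emph{wall} if they
differ. A \emph{move} with \emph{span} $[p,q]$, where $0\leq p<q\leq n$,
requires $v_{p+1},\ldots,v_q$ to have a given common value and flips them
all. It also requires given values of $v_p$ and $v_{q+1}$, its left and
right \emph{contexts}. Its \emph{length} is $q-p$. At each end of its span
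a move creates or destroys a wall. Strictly inside the span there is no
wall before or after it.

A move prescribes the old and new pair at every position of its span, and
ignores all other positions. Whether a sequence of moves leads from one
total state to another can therefore be checked one position at a time. In
particular, moves with disjoint spans commute.

Let $\mathcal{M}$ be the least set of moves with the following two
properties. It contains the moves of length one that the operators permit.
It contains a move $E$ whenever, starting from the values that $E$
requires, the effect of $E$ can be achieved by two or three moves of
$\mathcal{M}$ with spans inside that of $E$. There are only $O(n^2)$ moves,
so $\mathcal{M}$ can be computed in polynomial time. Each of its members
expands into a sequence of operators.

The central step of the next proof is modelled on the crimps used by Arkin
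et al.\ \cite{Arkin} to fold a strip of paper.

\begin{lemma}\label{lemma:moves}
If a total state $J$ is reachable from $I$, then it is reachable by at most
$8n(n+1)$ moves of $\mathcal{M}$.
\end{lemma}

\begin{proof}
Take a shortest sequence of moves of $\mathcal{M}$ from $I$ to $J$. Below,
``move'' refers to an occurrence in this sequence. If a move creates a wall
at $z$, then the next move whose span contains $z$, if there is one,
destroys that wall. We say that the two are \emph{linked} at $z$. Each end
of a move has at most one link. An end without a link destroys a wall of
$I$ or creates a wall of $J$, and there are at most two such ends at each
position. So the links arrange the moves into cycles and at most $n+1$
paths.

\emph{(i) Moves linked at $z$ lie on the same side of $z$.} Suppose that
$A$ and a later move $B$ lie on opposite sides. Each move between them
avoids $z$, so it lies strictly on one side. Commute those on the side of
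$B$ to before $A$, and the others to after $B$. Just before $A$ there is
now no wall strictly inside the union of the two spans. Hence $AB$ can be
replaced by one move of $\mathcal{M}$, a contradiction.

Call a move \emph{low} if it is linked to two different moves, neither of
them shorter than itself.

\emph{(ii) A low move $B$ occurs between the two moves linked to it.} By
(i), the spans of both contain the span of $B$. If both came before $B$, or
both after, the one nearer to $B$ in the sequence would interrupt the link
of the other.

\emph{(iii) There is no low move $B$ such that each move linked to it is
low or longer than $B$.} Suppose otherwise, and let $A,B,C$ be the three
moves in order of occurrence. Up to reflection, their spans are
\[
A:[p,q],\qquad B:[p',q],\qquad C:[p',q'],\qquad p\leq p'<q\leq q',
\]
with $A,B$ linked at $q$ and $B,C$ linked at $p'$. If $p=p'$ then $A$ is
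low, so by (ii) its link at $p$ leads to an earlier move, and $A$ destroys
a wall there. Thus in all cases $A$ leaves no wall at $p'$. Symmetrically,
$C$ finds no wall at $q$.

Say that $A$ changes $b$ to $\bar b$. The links imply that $B$ changes
$\bar b$ to $b$, and that $C$ changes $b$ to $\bar b$. Let $E$ be the move
with span $[p,q']$ that changes $b$ to $\bar b$, with the left context of
$A$ and the right context of $C$. Consider a position $z$.

\begin{itemize}
\item If $z\leq p'$, then $E$ acts at $z$ as $A$ does. The moves $B,C$
matter only if $z=p'$. There they take the pair $\bar b\bar b$, which $A$
leaves, back to itself.
\item If $z\geq q$, then $E$ acts at $z$ as $C$ does. The moves $A,B$
matter only if $z=q$. There they take the pair $bb$, which $C$ requires,
back to itself.
\item If $p'<z<q$, then $A$, $C$ and $E$ take $bb$ to $\bar b\bar b$, and
$B$ does the reverse.
\end{itemize}

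It follows that $ABC$ has the effect of $E$, so $E\in\mathcal{M}$.

The moves between $A$ and $B$ avoid $q$, and we commute those to the right
of $q$ to before $A$. The moves between $B$ and $C$ avoid $p'$, and we
commute those to the left of $p'$ to after $C$. This leaves a segment
$AXBYC$, where all moves of $X$ lie strictly left of $q$ and all moves of
$Y$ lie strictly right of $p'$. We replace it by $YEX$. This is correct at
positions $z\leq p'$, which $Y$ does not touch, and at positions $z\geq q$,
which $X$ does not touch. It is also correct for $p'<z<q$, since there $X$
takes $\bar b\bar b$ to itself and $Y$ takes $bb$ to itself. The sequence
has become shorter, which proves (iii).

\emph{(iv) There are no cycles.} In a cycle of three or more moves, a move
of minimum length contradicts (iii). So every cycle consists of two moves
with the same span. Choose such a cycle $A,B$ with the shortest span. A
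move between $A$ and $B$ that meets this span lies strictly inside it. Both
its ends are then linked to moves between $A$ and $B$, because $A$ leaves
and $B$ finds no wall inside the span. Such moves would form cycles with
shorter spans, so there are none. But then $A$ and $B$ can be made adjacent
and deleted, a contradiction.

Finally, list the lengths of the moves along one of the paths. By (iii), no
five consecutive lengths are equal, and no run of equal lengths has larger
lengths next to it on both sides. Hence the values of the runs first
increase and then decrease. They lie between $1$ and $n$, so there are at
most $2n$ runs and at most $8n$ moves on the path.
\end{proof}

\begin{thm}\label{thm:path}
Plan existence is in \NP\ for domains with binary variables and unary
operators whose causal graph is a two-way tree of maximum degree at most
two.
\end{thm}

\begin{proof}
Compute $\mathcal{M}$, guess at most $8n(n+1)$ of its moves, and check that
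they lead from $I$ to a state in which $G$ holds. This is sound because
moves expand into operators, and complete by Lemma~\ref{lemma:moves}.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:main} also holds for total goal states. In the plans that
we constructed, run every supply to exhaustion and reset the latches to
$0$. The final value of each variable is then independent of the satisfying
assignment, except possibly inside the paths used for constraints of type
(c). The words built in Proposition~\ref{prop:hard} have final balances
that are also independent of it, so the ends of these paths finish at known
heights. Flipping their inner variables up for as long as possible then
leads to a unique state. All these final values can be computed in
polynomial time and added to the goal.

There is a consequence for CP-nets \cite{CP}. Give every variable $v$ a new
neighbour $v'$ that may rise only if $v=0$ and fall only if $v=1$. Let $v$
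follow $v'$, and give both the same goal value. Solvability is unchanged,
and no assignment to the neighbours of a variable now permits both a rise
and a fall. The operators are then the improving flips of a cyclic CP-net
with partially specified tables. Dominance testing for such nets, known to
be \PSPACE-complete in general \cite{GLTW}, is therefore \PSPACE-complete
on binary two-way trees of maximum degree four.

The polynomial bound on plan length for polytrees fails unconditionally on
two-way trees of degree three. Attaching $D(N)$ to a variable that flips
freely gives solvable domains on $n$ variables whose valid plans all have
length $2^{\Omega(\sqrt n)}$. For degree two we have bounded only the
number of macros. We do not know whether solvable domains of that kind
always have plans of polynomial length, nor whether plan existence for them
is polynomial.

\end{document}
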